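# Coordinate Ascent for Off-Policy RL with Tight Linear Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Coordinate Ascent Policy Optimization (CAPO), an off-policy method that moves selected softmax parameters according to the signs of their advantages. Its existing guarantees are asymptotic for general coordinate selection, and of order $1/m$ after $m$ iterations for the cyclic, batch and randomized rules. We prove that CAPO with step size $\log(1/\pi)$ converges linearly under every coordinate selection rule, when time is measured in sweeps over the state-action pairs. If batches contain at most $b$ actions per state, then $\Theta\big(\frac{b}{1-\gamma}\log\frac1\epsilon\big)$ sweeps are sufficient, and in the worst case necessary, to reduce the error by a factor $\epsilon$. We also give a necessary and sufficient condition on the step-size rule for global convergence. It shows that the previously stated condition, a step size of at least $\log(1/\pi)$, is not sufficient for general batches. Finally, cyclic and batch CAPO converge quadratically, with a $\log\log(1/\epsilon)$ bound that does not depend on action gaps.

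## 1 Introduction

Policy gradient (PG) methods converge to an optimal policy in tabular problems when exact on-policy gradients are available (Agarwal et al., 2021; Mei et al., 2020). In off-policy learning, a separate behavior policy decides which state-action pairs are updated. Su et al. (2023) introduced CAPO for this setting. CAPO raises the parameter of a selected pair if its advantage is positive, and lowers it if the advantage is negative. Their main theorem states that CAPO converges to the optimal value whenever each pair is selected infinitely often and the step size is at least $\log(1/\pi(a|s))$.

This leaves two gaps. (i) *Speed*: there is no rate for general selection, and the $O(1/m)$ rates for specific rules are far slower than the linear rate of policy mirror descent (Xiao, 2022; Johnson et al., 2023). (ii) *Step size*: it is not known which step sizes global convergence requires. We therefore ask: *Which step sizes make CAPO converge under arbitrary coordinate selection, and at what rate?*

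There are two obstacles. (i) A single update can achieve almost nothing, even on the best action, because $\log(1/\pi)$ vanishes as $\pi\to1$. (ii) Updates at other states can reverse the ranking of two actions infinitely often, so the analysis cannot wait for the signs to settle. We handle both by comparing two selections of an optimal action that have a complete sweep between them.

**Our Contributions.**

- We prove a linear rate for arbitrary, even adversarial, coordinate selection (Theorem 1). The contraction factor does not depend on the number of states, the initial policy or any distribution mismatch coefficient. The resulting number of sweeps is tight up to an absolute constant, jointly in the batch width, the discount and the accuracy (Theorem 2).
- We characterize the convergent step-size rules $f(\pi)$ under a mild regularity assumption (Theorem 3). For general batches they are exactly those with $f(p)=\log(1/p)+O(1)$ as $p\to0$. In particular, $2\log(1/\pi)$ can fail, so the main theorem of Su et al. needs a correction.
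- We prove quadratic convergence for Cyclic and Batch CAPO (Theorem 4), and linear convergence in expectation for Randomized CAPO (Theorem 5).

**Notations.** Logarithms are natural unless a base is shown, $\operatorname{sign}(0)=0$, and inequalities between vectors are componentwise. Theorem numbers of Su et al. refer to arXiv:2212.05237.

## 2 Preliminaries

**Markov Decision Processes.** An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a transition kernel $\mathcal P$, rewards in $[0,1]$ and a discount $\gamma\in(0,1)$. A policy $\pi$ has transition matrix $P^\pi$, value $V^\pi$, action value $Q^\pi$ and advantage $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. Thus $\sum_a\pi(a|s)A^\pi(s,a)=0$. The optimal values are $V^*$ and $Q^*$, and the *gap* of a pair is $\Delta(s,a)=V^*(s)-Q^*(s,a)$.

The performance difference lemma (Kakade and Langford, 2002) states that
$$V^{\pi'}-V^\pi=(I-\gamma P^{\pi'})^{-1}g,\qquad g(s)=\sum_a\pi'(a|s)A^\pi(s,a).\tag{1}$$
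Taking the reference policy in (1) to be optimal gives, for every policy $\pi$,
$$\max_s\sum_a\pi(a|s)\Delta(s,a)\le\|V^*-V^\pi\|_\infty\le\frac1{1-\gamma}\max_s\sum_a\pi(a|s)\Delta(s,a).\tag{2}$$

**Coordinate Selection.** Iteration $m\ge0$ selects a batch $B_m\subseteq\mathcal S\times\mathcal A$, which may depend on the entire history. The selection has *width* $b$ if no batch contains more than $b$ actions of the same state. A batch may involve any number of states, and $b=|\mathcal A|$ is always valid.

## 3 Methodology

### 3.1 Coordinate Ascent Policy Optimization

Let $\pi_m(a|s)\propto\exp\theta_m(s,a)$, with $\theta_0$ arbitrary, and write $V_m,Q_m,A_m$ for the functions associated with $\pi_m$. Given step sizes $\alpha_m(s,a)\ge0$, the CAPO update is
$$\theta_{m+1}(s,a)=\theta_m(s,a)+\alpha_m(s,a)\,\mathbb I\{(s,a)\in B_m\}\operatorname{sign}A_m(s,a).\tag{3}$$

Equivalently, $\pi_{m+1}(\cdot|s)$ is proportional to the *weights*
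$$w_m(s,a)=\pi_m(a|s)\,e^{\theta_{m+1}(s,a)-\theta_m(s,a)}.$$
The *logarithmic step* is $\alpha_m(s,a)=\log(1/\pi_m(a|s))$. Under this step, a selected action of probability $p$ has weight $1$ if its advantage is positive, and $p^2$ if its advantage is negative. Every other action has weight equal to its probability.

The following is the policy improvement lemma of Su et al., with the gain written out.

**Lemma 1 (Policy Improvement).** *Under (3), $V_m$ and $Q_m$ are nondecreasing in $m$, and*
$$V_{m+1}(s)-V_m(s)\ge g_m(s):=\frac{\sum_a|w_m(s,a)-\pi_m(a|s)|\,|A_m(s,a)|}{\sum_aw_m(s,a)}.$$

*Proof.* Every product $(w_m(s,a)-\pi_m(a|s))A_m(s,a)$ is nonnegative, and $\sum_a\pi_m(a|s)A_m(s,a)=0$. Hence $\sum_a\pi_{m+1}(a|s)A_m(s,a)=g_m(s)\ge0$. Apply (1) and expand the inverse as a power series. Monotonicity of $Q_m=r+\gamma\mathcal PV_m$ follows. ∎

### 3.2 Linear Global Convergence of CAPO With General Coordinate Selection

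We make the same assumption on the selection as Su et al.

**Condition 1.** Each state-action pair belongs to infinitely many batches.

Equivalently, there are times $0=\tau_0<\tau_1<\cdots$ such that each pair is selected at least once in every interval $[\tau_k,\tau_{k+1})$. Fix any such times and call these intervals *sweeps*. Sweeps can have any length and can repeat pairs. We measure the error by
$$E_k:=\|V^*-V_{\tau_k}\|_\infty\le\frac1{1-\gamma}.$$

**Condition 2.** There are $\beta,\kappa\in(0,1)$ such that, for every $m$ and every $(s,a)\in B_m$:

- (i) if $\pi_m(a|s)\le1/2$, then $e^{-\alpha_m(s,a)}\le1-\beta$;
- (ii) if $A_m(s,a)>0$, then $\pi_{m+1}(a|s)\ge\kappa$.

**Theorem 1 (Linear Convergence).** *Under Conditions 1 and 2, for every $k\ge0$,*
$$E_k\le\big(1-c(1-\gamma)\big)^{\lfloor k/3\rfloor}E_0,\qquad c=\beta\min\{\kappa,1/3\}.$$
*In particular, under Condition 1 this bound holds:*

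- *(a) with $c=1/6$, for width one and any steps $\alpha_m(s,a)\ge\log(1/\pi_m(a|s))$;*
- *(b) with $c=1/(6b)$, for width $b$ and the logarithmic step.*

*Proof Sketch.* Fix an optimal action at a state, and consider its selections in the first and third of three consecutive sweeps. (i) If its probability is at most $1/2$ at either time, that update gains a fixed fraction of its advantage. (ii) Otherwise, its advantage at the first time is balanced by actions with negative advantage. By the second time, each of these has either risen in value or lost a fixed fraction of its weight. This yields a comparable gain. (iii) The gain implies a contraction in the supremum norm. The full proof is in Appendix A.1.

The factor $b$ cannot be removed.

**Theorem 2 (Matching Lower Bound).** *Let $\gamma\in[1/2,1)$, and let $b,K\ge1$ be integers. There are an MDP with $2b+1$ actions, an initialization and a selection of width $b$ satisfying Condition 1 for which CAPO with the logarithmic step has*
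$$E_k\ge\frac1{12}\exp\Big(-\frac{640(1-\gamma)k}{b}\Big)E_0>0\qquad\text{for all }k\le K.$$

*Proof Sketch.* (i) The optimal action has a self-loop, so its advantage is only a fraction of order $1-\gamma$ of the value it can gain. (ii) It is selected together with $b-1$ barely improving actions, which reduces its effect by a further factor of order $b$. (iii) Two groups of such actions alternate, and their values are raised in turn by states that have just converged. See Appendix A.2.

For $\gamma\ge1/2$ and $\epsilon\le1/144$, Theorems 1 and 2 show that the worst-case number of sweeps needed for $E_k\le\epsilon E_0$ is
$$\Theta\Big(\frac b{1-\gamma}\log\frac1\epsilon\Big).$$

We next consider general rules $\alpha_m(s,a)=f(\pi_m(a|s))$. Call $f$ *globally convergent at width $b$* if $V_m\to V^*$ for every MDP, every initialization and every selection of width $b$ satisfying Condition 1.

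**Theorem 3 (Characterization of Step Sizes).** *Let $f:(0,1]\to[0,\infty)$ be continuous, and positive on $(0,1)$. Suppose that $\ell=\lim_{p\downarrow0}pe^{f(p)}$ exists in $[0,\infty]$.*

- *(a) At width one, $f$ is globally convergent if and only if $\ell>0$.*
- *(b) At any width $b\ge2$, $f$ is globally convergent if and only if $0<\ell<\infty$.*

*In the convergent cases, Theorem 1 applies with $c$ depending only on $f$ and $b$. In the other cases, convergence fails for every $\gamma\in(0,1)$ on a deterministic MDP with four states and three actions.*

*Proof.* See Appendix A.3. ∎

**Remark 1.** The rule $f(p)=2\log(1/p)$ satisfies the hypothesis of Theorem 1 of Su et al., but it has $\ell=\infty$. That theorem is therefore false as stated when a batch may contain two actions of one state. Its proof assumes that the ranking of the actions by $Q_m(s,\cdot)$ is eventually fixed, and in our example two actions exchange places forever. Their Theorems 2–4 are not contradicted.

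When the ranking does settle, much smaller steps suffice. Since $\log(1/p)\ge1-p$, the next result includes the case treated by their proof.

**Proposition 1.** *Assume Condition 1 and $\alpha_m(s,a)\ge\eta(1-\pi_m(a|s))$ for some $\eta>0$. Suppose that at each state the actions can be ordered so that $Q_m(s,a_1)\le\dots\le Q_m(s,a_{|\mathcal A|})$ for all large $m$. Then $V_m\to V^*$.*

*Proof.* See Appendix A.4. ∎

### 3.3 Convergence Rates of CAPO With Specific Coordinate Selection Rules

Su et al. analyze three rules.

- **Cyclic CAPO** selects one pair per iteration and each pair once per cycle, in an order that may change between cycles. Here $b=1$ and $\tau_k=k|\mathcal S||\mathcal A|$.
- **Batch CAPO** selects all pairs in every iteration. Here $b=|\mathcal A|$ and $\tau_k=k$.
- **Randomized CAPO** selects one random pair per iteration. We assume only that each pair has probability at least $d>0$, conditionally on the past.

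Theorem 1 already gives linear rates for the first two rules. On any fixed MDP they are eventually much faster.

**Theorem 4 (Cyclic and Batch CAPO).** *Use the logarithmic step and a selection of width $b$ in which each pair appears exactly once per sweep. Let $\Delta_1>\dots>\Delta_n$ be the distinct positive gaps, where $1\le n\le|\mathcal S|(|\mathcal A|-1)$.*

*(a) For every $k\ge0$,*
$$E_{k+1}\le\frac{|\mathcal A|^2}{(1-\gamma)\Delta_n}E_k^2.$$

*(b) For every $\epsilon\in(0,1)$, we have $E_k\le\epsilon E_0$ as soon as*
$$k\ge n\left(3\Big\lceil\frac{12b}{1-\gamma}\log\frac{4|\mathcal A|^2}{1-\gamma}\Big\rceil+\Big\lceil\log_2\log_2\frac2\epsilon\Big\rceil\right).$$

*Proof.* See Appendix B.1. ∎

**Remark 2.** Theorem 4 allows several optimal actions per state. The exponent two is exact: on a two-armed bandit, Batch CAPO maps the probability $p$ of the worse arm to $p^2/(1+p^2)$.

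**Theorem 5 (Randomized CAPO).** *Under Randomized CAPO with $\alpha_m(s,a)\ge\log(1/\pi_m(a|s))$,*
$$\max_s\mathbb E[V^*(s)-V_m(s)]\le\Big(1-\frac{d(1-\gamma)}3\Big)^mE_0\qquad\text{for all }m\ge0.$$

*Proof.* See Appendix B.2. ∎

**Table 1.** Iterations sufficient for error $\epsilon$ with the logarithmic step, up to constants, where $H=1/(1-\gamma)$. The earlier bounds contain a free state distribution, which we set to its best value, the uniform distribution.

| Selection | Su et al. (2023) | This paper |
|---|---|---|
| General, width $b$ | no rate | $bH\log(H/\epsilon)$ sweeps |
| Cyclic | $\lvert\mathcal S\rvert^3\lvert\mathcal A\rvert^2H^5/\epsilon$ | $\lvert\mathcal S\rvert\lvert\mathcal A\rvert H\log(H/\epsilon)$, eventually quadratic |
| Batch | $\lvert\mathcal S\rvert^2\lvert\mathcal A\rvert H^4/\epsilon$ | $\lvert\mathcal A\rvert H\log(H/\epsilon)$, eventually quadratic |
| Uniformly random, in expectation | $\lvert\mathcal S\rvert^3\lvert\mathcal A\rvert H^4/\epsilon$ | $\lvert\mathcal S\rvert\lvert\mathcal A\rvert H\log(H/\epsilon)$ |

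## 4 Discussions

**CAPO and Policy Mirror Descent.** With adaptive steps, policy mirror descent converges at rate $\gamma^k$, and this is optimal for that family on sufficiently large MDPs (Johnson et al., 2023). Each of its iterations uses all the numerical values of $Q^\pi$. At width one, Theorem 1 gives the same order of sweeps using only signs, for any update order. CAPO needs those signs for the current policy at each update, so this compares sweeps and not policy evaluations.

**Scope.** All results concern tabular policies and exact signs. The negative results use adversarial selections, and the MDP in Theorem 2 grows with $K$. We do not determine whether the factor $|\mathcal A|$ is necessary for Batch CAPO itself.

## 5 Related Work

**Policy Updates on Selected Coordinates.** The closest work is Su et al. (2023), from which we take the algorithm, Lemma 1 and the one-coordinate gain formulas used in Appendix B.2. Huang et al. (2024) prove asymptotic convergence of a tabular form of PPO-Clip under infinite visitation, with distinct states in each batch. Laroche and Tachet des Combes (2021) study PG updates with general state weightings. Lan et al. (2022) prove linear convergence in expectation for block policy mirror descent, which updates all actions of a randomly sampled state from their numerical values. We are not aware of an earlier linear rate for CAPO under any selection rule.

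**Fast Rates and Lower Bounds.** Superlinear convergence is known for natural PG and policy mirror descent with suitable steps (Khodadadian et al., 2021; Xiao, 2022; Lin and Zhang, 2022). Gap-independent bounds are known for policy iteration (Ye, 2011; Scherrer, 2016) and policy mirror descent (Ju and Lan, 2024). Theorem 4(b) adapts their idea of eliminating suboptimal actions as the error contracts. The last step in the proof of Theorem 1 is the classical contraction argument for policy iteration, also used by Johnson et al. (2023).

Our lower bound draws on earlier constructions. Chains of states that activate one another appear in Li et al. (2021) and Johnson et al. (2023). Delaying a good action by a supply of slightly improving ones goes back to Friedmann (2009) and Fearnley (2010), and the latter also uses self-loops to make a large gain look small.

## 6 Conclusion

CAPO with the logarithmic step converges linearly under infinite visitation alone, and its worst-case number of sweeps is $\Theta\big(\frac b{1-\gamma}\log\frac1\epsilon\big)$. Among the rules covered by Theorem 3, only steps within an additive constant of the logarithmic one converge for general batches. The cyclic and batch variants also converge quadratically. Extending these results to estimated signs and to function approximation remains open.

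# Appendix

## A Proofs of the Theoretical Results in Section 3.2

### A.1 Proof of Theorem 1

**Lemma 2 (Gain Over Three Sweeps).** *Assume Conditions 1 and 2, and let $c=\beta\min\{\kappa,1/3\}$. For every pair $(s,a^*)$ and every $k$,*
$$V_{\tau_{k+3}}(s)\ge(1-c)V_{\tau_k}(s)+c\,Q_{\tau_k}(s,a^*).$$

*Proof.* We omit $s$ from the notation. By Lemma 1, the quantity $V_u+cA_u(a^*)=(1-c)V_u+cQ_u(a^*)$ is nondecreasing in $u$. It therefore suffices to find $u\in[\tau_k,\tau_{k+3}]$ with
$$V_{\tau_{k+3}}\ge V_u+cA_u(a^*).\tag{4}$$
Any $u$ in this interval with $A_u(a^*)\le0$ satisfies (4), so assume that $A_u(a^*)>0$ throughout.

Choose iterations $t\in[\tau_k,\tau_{k+1})$ and $t'\in[\tau_{k+2},\tau_{k+3})$ that select $a^*$. Every action is selected at least once in $[t,t')$.

**Case 1: $\pi_u(a^*)\le1/2$ for some $u\in\{t,t'\}$.** Keep only the term of $a^*$ in Lemma 1. Condition 2 gives
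$$V_{u+1}-V_u\ge\pi_{u+1}(a^*)\big(1-e^{-\alpha_u(a^*)}\big)A_u(a^*)\ge\kappa\beta A_u(a^*),$$
which proves (4).

**Case 2: $p:=\pi_t(a^*)>1/2$ and $\pi_{t'}(a^*)>1/2$.** Define
$$D=V_{t'}-V_t\ge0,\qquad R_a=e^{\theta_{t'}(a)-\theta_t(a)},\qquad R=R_{a^*}\ge1,\qquad Z=\sum_a\pi_t(a)R_a.$$
Then $\pi_{t'}(a)=\pi_t(a)R_a/Z$, and hence $Z\le2pR$. Since $\sum_a\pi_t(a)A_t(a)=0$,
$$ZD=\sum_a\pi_t(a)X_a,\qquad X_a:=R_a\big(Q_{t'}(a)-V_t\big)-A_t(a).\tag{5}$$

We bound each $X_a$, using $Q_{t'}(a)-V_t\ge A_t(a)$.

1. For $a=a^*$, we have $X_a\ge(R-1)A_t(a^*)$.

2. If $a\ne a^*$ and $A_t(a)\ge0$, then $X_a\ge-D$. This is immediate when $A_t(a)\le D$. When $A_t(a)>D$, we have $A_u(a)\ge Q_t(a)-V_{t'}>0$ on $[t,t']$. Hence $R_a\ge1$ and $X_a\ge0$.

3. If $A_t(a)<0$, then $X_a\ge\beta|A_t(a)|$. This is immediate when $Q_{t'}(a)\ge V_t$. Otherwise $A_u(a)\le Q_{t'}(a)-V_t<0$ on $[t,t']$. On this interval $\theta_u(a)$ is nonincreasing and $\theta_u(a^*)$ is nondecreasing, so $\pi_u(a)/\pi_u(a^*)\le\pi_t(a)/p<1$. In particular, $\pi_u(a)<1/2$. Since $a$ is selected in $[t,t')$, Condition 2(i) gives $R_a\le1-\beta$. Thus $X_a\ge(R_a-1)A_t(a)\ge\beta|A_t(a)|$.

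The negative advantages balance the positive ones, so
$$\sum_{a:A_t(a)<0}\pi_t(a)|A_t(a)|\ge pA_t(a^*).$$
Substituting these bounds into (5) gives
$$2pRD\ge p(R-1+\beta)A_t(a^*)-(1-p)D.$$
Now $1-p\le pR$ and $R-1+\beta\ge\beta R$. Therefore $D\ge\beta A_t(a^*)/3$, which proves (4) with $u=t$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $a^*$ optimal at $s$. We have
$$V^*(s)-Q_{\tau_k}(s,a^*)=Q^*(s,a^*)-Q_{\tau_k}(s,a^*)\le\gamma E_k.$$
Hence $E_{k+3}\le(1-c+c\gamma)E_k$. Since $E_k$ is nonincreasing, the bound follows.

In both (a) and (b), Condition 2(i) holds with $\beta=1/2$. In (a), a selected action with positive advantage has weight at least $1$, while the other actions have total weight at most $1$. So we can take $\kappa=1/2$. In (b), such an action has weight $1$ and the total weight is at most $b+1\le3b$. So we can take $\kappa=1/(3b)$. ∎

### A.2 Proof of Theorem 2

We use rewards in $[-1,1]$. Replacing every reward $r$ by $(1+r)/2$ halves all advantages and errors, and leaves the iterates unchanged.

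**Parameters.** Set $N=K+1$ and
$$L=\Big\lceil\frac b{256(1-\gamma)}\Big\rceil,\quad\lambda=\frac1{64L(1-\gamma)},\quad\xi=\frac1{4L},\quad q=\frac{\gamma^2}{2(1+\gamma)},\quad h_t=q^{\lceil t/L\rceil},\quad\delta_t=\xi h_t.$$
Then $1/12\le q<1/4$ and $(L+2)\delta_t\le h_t$. If $L\ge2$, then $L\le b/(128(1-\gamma))$, so
$$L\ge2\quad\Longrightarrow\quad2/b\le\lambda.\tag{6}$$

**The MDP.** There is an absorbing state $\perp$ with zero reward. The other states are $y_t$ for $1-L\le t\le N$ and $x_t$ for $1\le t\le N$.

- At $y_t$ with $t\le0$, every action pays $h_t=1$ and leads to $\perp$.
- At $y_t$ with $t\ge1$, one action, *go*, pays $-h_t$ and leads to $x_t$. The others pay $0$ and lead to $\perp$.
- At $x_t$, one action $\star$ pays $0$. It returns to $x_t$ with probability $\gamma$, and otherwise leads to $y_{t-L}$.
- The remaining actions at $x_t$ form two groups $G_0,G_1$, each of $b$ identical actions. An action in $G_i$ pays $(i+1)\delta_t$. For each $l\in\{0,\dots,L-1\}$ with $l\equiv i\pmod2$, it leads to $y_{t-L+l}$ with probability $2\delta_t/(\gamma h_{t-L+l})\le1/L$. With the remaining probability it leads to $\perp$.

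Group indices are read modulo two. For a given policy, write $z_t=V(y_t)/h_t$. Then, for $i\in\{0,1\}$,
$$Q(x_t,G_i)=\delta_t\Big(i+1+2\sum_{0\le l<L,\ l\equiv i}z_{t-L+l}\Big),\tag{7}$$
and
$$A(x_t,\star)=(1-\gamma^2)\big(U_t-V(x_t)\big),\qquad U_t:=\frac{2h_t}\gamma z_{t-L}.$$
The advantages at $x_t$ average to zero, so
$$V(x_t)=\frac{(1-\gamma^2)\pi(\star|x_t)U_t+\sum_i\pi(G_i|x_t)Q(x_t,G_i)}{(1-\gamma^2)\pi(\star|x_t)+\sum_i\pi(G_i|x_t)}.\tag{8}$$
The numbers $U_t$ and $Q(x_t,G_i)$ depend only on the policy at smaller indices. Induction on $t$ therefore gives $V^*(x_t)=2h_t/\gamma$ and $V^*(y_t)=h_t$. In particular, $z_t\le1$ for every policy.

**Initialization.** Choose a policy of full support such that, for all $t\ge1$,
$$\pi_0(\text{go}|y_t)=\xi/2,\qquad\pi_0(\star|x_t)\le\lambda\min_i\pi_0(G_i|x_t).$$

Suppose that $z_{t'}\ge-\xi$ for all $t'<t$. Then (7) gives $Q(x_t,G_i)\ge\delta_t/2$, and (8) gives $V(x_t)\ge-2\xi h_t/\gamma$. Hence $Q(y_t,\text{go})\ge-2h_t$ and $z_t\ge-\xi$. By induction these bounds hold initially for every $t$, and by Lemma 1 they hold at all later times. They also give $E_0\le(1+\xi)2q/\gamma\le1$.

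**The invariant.** We construct the sweeps so that, after $u$ sweeps:

- **(I1)** $z_t\ge1-\xi$ for all $t\le u$;
- **(I2)** $\pi(\star|x_t)\le\lambda\pi(G_{j-1}|x_t)$ for all $t>u$ such that $j:=u-t+L\ge0$.

Both hold for $u=0$.

**Lemma 3.** *Let $t>u$ and $j=u-t+L$. Suppose (I1) holds, and (I2) holds at all indices up to $t$. Then $z_t\le0$. Moreover, $A(x_t,\star)<0$ if $j<0$, and $A(x_t,G_j)>0$ if $j\ge0$.*

*Proof.* We use induction on $t$, so we may assume that $z_{t'}\in[-\xi,0]$ for $u<t'<t$.

If $j<0$, then $t-L>u$. Hence $U_t\le0<Q(x_t,G_i)\le2\delta_t$. By (8), $U_t<V(x_t)\le2\delta_t$.

If $j\ge0$, then $z_{t-L+l}\in[1-\xi,1]$ for $l\le j$, and $z_{t-L+l}\in[-\xi,0]$ for $j<l<L$. By (7),
$$Q(x_t,G_{j-1})\le(j+2)\delta_t,\qquad(j+\tfrac52)\delta_t\le Q(x_t,G_j)\le(j+3)\delta_t.$$
Using (I2) and $U_t\le4h_t$, we obtain
$$\begin{aligned}\pi(G_{j-1}|x_t)\big(Q(x_t,G_j)-Q(x_t,G_{j-1})\big)&\ge\frac{\pi(\star|x_t)\delta_t}{2\lambda}=8(1-\gamma)\pi(\star|x_t)h_t\\&>(1-\gamma^2)\pi(\star|x_t)\big(U_t-Q(x_t,G_j)\big).\end{aligned}$$
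By (8), this means that $V(x_t)<Q(x_t,G_j)\le(L+2)\delta_t$.

In both cases $V(x_t)\le h_t$. Thus $Q(y_t,\text{go})<0$ and $z_t\le0$. ∎

**The selection.** For $u<K$, sweep $u+1$ has two phases.

*Phase 1.* Process $t=N,N-1,\dots,u+2$ in this order, and put $j=u-t+L$. Smaller indices have not yet been changed, so Lemma 3 applies at $t$.

- If $j<0$, select at $x_t$ the batch $G_0$ and then the batch $G_1$. Then select $\star$ alone, at least once, until $\pi(\star|x_t)\le\lambda\pi(G_1|x_t)$. This terminates: the advantage of $\star$ stays negative, so its probability tends to zero while that of $G_1$ increases.

- If $j\ge0$, then $L\ge t-u\ge2$. Select three batches at $x_t$.
  1. Select $G_j$. Each of its actions now has probability at least $1/(b+1)$. The ratio in (I2) is unchanged, so their advantage remains positive.
  2. Select $\star$ together with $b-1$ actions of $G_j$. The weight of $\star$ is at most $1$, and the total weight of $G_j$ is at least $b-1+1/(b+1)\ge b/2$. By (6), we now have $\pi(\star|x_t)\le\lambda\pi(G_j|x_t)$.
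  3. Select $G_{j-1}$. This preserves the last inequality.

In either case, finish index $t$ by selecting each action of $y_t$ alone. At the end of Phase 1, (I2) holds for $u+1$.

*Phase 2.* The states of index at most $u+1$, together with $\perp$, form a closed sub-MDP. Run complete cycles of Cyclic CAPO on it, at least one, until (I1) holds for $u+1$. This takes finitely many cycles by Theorem 1(a), and it does not affect (I2).

The two phases select every pair and have width $b$. After $K$ sweeps, continue cyclically, so that Condition 1 holds.

**The error.** After $k\le K$ sweeps, Lemma 3 gives $V(y_{k+1})\le0$. Hence
$$E_k\ge h_{k+1}\ge12^{-1-k/L}\ge\frac1{12}\exp\Big(-\frac{640(1-\gamma)k}b\Big),$$
where we used $256\log12<640$. Since $E_0\le1$, the theorem follows. ∎

### A.3 Proof of Theorem 3

Let $\phi(p)=pe^{f(p)}$. This is the weight of a selected action that has probability $p$ and positive advantage.

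**Sufficiency.** Suppose $\ell>0$. Then $\phi_-:=\inf\phi>0$, and $f(p)\to\infty$ as $p\to0$. By continuity, $\inf_{p\le1/2}f(p)>0$, which gives Condition 2(i).

At width one, Condition 2(ii) holds with $\kappa=\phi_-/(1+\phi_-)$. If also $\ell<\infty$, then $\phi_+:=\sup\phi$ is finite, and Condition 2(ii) holds at width $b$ with $\kappa=\phi_-/(1+b\phi_+)$. Theorem 1 applies in both cases.

**Necessity.** We use the following observation. If one pair is selected repeatedly and its advantage stays positive, its probability tends to $1$. If its advantage stays negative, its probability tends to $0$. Indeed, the probability is monotone. A limit in $(0,1)$ would keep the steps bounded away from zero and make the parameter diverge, a contradiction.

Take states $s_0,s_1,s_2,\perp$ and actions $0,1,2$.

- At $s_0,s_1,s_2$, action $0$ pays $1$ and leads to $\perp$.
- At $s_0$, action $i\in\{1,2\}$ pays $0$ and leads to $s_i$.
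- All other pairs pay $0$ and lead to $\perp$.

Thus $V^*(s_0)=1$, and action $0$ always has positive advantage at $s_0,s_1,s_2$.

Write $p_a=\pi(a|s_0)$ and $\varepsilon_i=\gamma(1-\pi(0|s_i))>0$, so that $Q(s_0,i)=\gamma-\varepsilon_i$. For $\{i,j\}=\{1,2\}$,
$$A(s_0,i)=p_j(\varepsilon_j-\varepsilon_i)-p_0(1-\gamma+\varepsilon_i).\tag{9}$$
Consider the property
$$\mathrm C_j:\qquad\varepsilon_j\le\varepsilon_i\quad\text{and}\quad p_j\varepsilon_j>(1-\gamma)p_0.$$
It implies
$$V(s_0)=\gamma+(1-\gamma)p_0-p_1\varepsilon_1-p_2\varepsilon_2<\gamma.$$
Initialize uniformly outside $s_0$, and take $p_1=p_2$ with $p_0$ small enough that $\mathrm C_2$ holds. For $\gamma>3/5$, the uniform policy works.

Assuming $\mathrm C_j$, we construct a finite round of updates after which $\mathrm C_i$ holds. It uses the following procedure.

*Improve$(i)$:* select each pair at $s_i$ and at $\perp$ once, alone. Then select $(s_i,0)$ until $A(s_0,i)>0$.

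This procedure terminates by (9) and $\mathrm C_j$, because repeated selection drives $\varepsilon_i$ to zero. Let $\varepsilon_i'>0$ be the final value of $\varepsilon_i$. By (9), $\varepsilon_i'<\varepsilon_j$. The sign of (9) depends on the policy at $s_0$ only through $p_j/p_0$. Hence updates of $(s_0,i)$ alone change neither this sign nor the number $\varepsilon_i'$.

**Case 1: $\ell=0$, width one.** Run Improve$(i)$. Then select $(s_0,i)$, at least once, until
$$p_i\varepsilon_i'>(1-\gamma)\phi(p_0).$$
This terminates because $p_i\to1$ and $\phi(p_0)\to0$. Finally, select $(s_0,0)$. The new ratio of the probabilities of actions $i$ and $0$ is $p_i/\phi(p_0)$, so $\mathrm C_i$ holds.

**Case 2: $\ell=\infty$, width two.** At the start of the round, $A(s_0,i)<0$ by (9). Select $(s_0,i)$ until
$$\phi(p_i)\varepsilon_i'>(1-\gamma)\phi(p_0).$$
This terminates because $p_i\to0$, while $p_0$ increases and so $\phi(p_0)$ stays bounded. Next run Improve$(i)$. Finally, select the batch $\{(s_0,0),(s_0,i)\}$, in which both advantages are positive. The new ratio of the two probabilities is $\phi(p_i)/\phi(p_0)$, so $\mathrm C_i$ holds.

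In either case, alternate rounds with $i=1$ and $i=2$. Two consecutive rounds select every pair, so Condition 1 holds. At the end of every round $V(s_0)<\gamma$. By Lemma 1, $V^*(s_0)-V_m(s_0)>1-\gamma$ for all $m$. A selection of a given width also has every larger width, so this proves necessity in both (a) and (b). ∎

### A.4 Proof of Proposition 1

By Lemma 1, the limits $V_\infty$ and $Q_\infty$ exist. If $Q_\infty(s,a)\le V_\infty(s)$ for all pairs, iterating the Bellman optimality operator gives $V_\infty\ge V^*$, and we are done.

Otherwise, fix $s$ and $a^+$ with $Q_\infty(s,a^+)>V_\infty(s)$, and omit $s$. The actions with $Q_\infty(a)\le V_\infty$ form an initial segment $a_1,\dots,a_r$ of the ordering. We show by induction on $i\le r$ that $\pi_m(a_i)/\pi_m(a^+)\to0$.

For large $m$,
$$A_m(a_i)\le\frac1{1-\gamma}\sum_{l<i}\pi_m(a_l)-\pi_m(a^+)\big(Q_m(a^+)-Q_m(a_i)\big)<0,$$
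where the last inequality uses the induction hypothesis. Also $A_m(a^+)>0$ for large $m$. So the ratio $\pi_m(a_i)/\pi_m(a^+)$ is eventually nonincreasing, and $\pi_m(a_i)$ stays bounded away from $1$. Each later selection of $a_i$ then multiplies the ratio by at most a fixed number smaller than one. By Condition 1, the ratio tends to zero.

Thus the probability concentrates on actions whose limiting advantage is positive. This contradicts $\sum_a\pi_m(a)A_m(a)=0$. ∎

## B Proofs of the Convergence Rates in Section 3.3

### B.1 Convergence Rate of Cyclic and Batch CAPO

**Lemma 4.** *Under the hypotheses of Theorem 4, suppose $(s,a)$ is selected at $t\in[\tau_k,\tau_{k+1})$ and $A_t(s,a)<0$. Then $\pi_{\tau_{k+1}}(a|s)\le|\mathcal A|\,\pi_t(a|s)^2$.*

*Proof.* Omit $s$. Let $T=\tau_{k+1}$ and $Z_u=\sum_{a'}e^{\theta_u(a')}$, and choose $v\in[\tau_k,T]$ maximizing $Z_v$.

Each action $a'$ is updated at most once in $[v,T)$. An update at time $u\ge v$ multiplies $e^{\theta(a')}$ by at least
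$$\pi_u(a')=e^{\theta_v(a')}/Z_u\ge\pi_v(a').$$
Hence $Z_T\ge Z_v\sum_{a'}\pi_v(a')^2\ge Z_v/|\mathcal A|\ge Z_t/|\mathcal A|$. Action $a$ is not updated again in this sweep, so $e^{\theta_T(a)}=Z_t\pi_t(a)^2$. Dividing by $Z_T$ proves the claim. ∎

*Proof of Theorem 4.* Put $\Delta_{n+1}=0$. We first show that, for $1\le j\le n$,
$$E_{k+1}\le\frac1{1-\gamma}\Big(\Delta_{j+1}+\frac{|\mathcal A|^2E_k^2}{\Delta_j}\Big).\tag{10}$$
If $E_k\ge\Delta_j$, this follows from $E_{k+1}\le E_k$.

Otherwise, take a pair with $\Delta(s,a)\ge\Delta_j$, selected at time $t\in[\tau_k,\tau_{k+1})$. Then $A_t(s,a)\le E_k-\Delta(s,a)<0$, and (2) gives $\pi_t(a|s)\le E_k/\Delta(s,a)$. By Lemma 4,
$$\pi_{\tau_{k+1}}(a|s)\Delta(s,a)\le|\mathcal A|E_k^2/\Delta_j.$$
All other actions have gap at most $\Delta_{j+1}$. Summing over actions and applying (2) proves (10). The choice $j=n$ gives (a).

For (b), let $M=4|\mathcal A|^2/(1-\gamma)$. By (2), $E_0\le M\Delta_1$. So every positive $E_k$ lies in one of the intervals
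$$J_j=[\Delta_j/M,\ M\Delta_j],\qquad J_j'=(M\Delta_{j+1},\ \Delta_j/M),\qquad1\le j\le n,$$
some of which may be empty. Since $E_k$ is nonincreasing, the indices $k$ belonging to any one interval are consecutive.

*The interval $J_j$.* Apply Theorem 1(b) from the first index in this interval. After $3\lceil12b\log M/(1-\gamma)\rceil$ sweeps, the error has been multiplied by less than $M^{-2}$. So at most that many indices belong to $J_j$.

*The interval $J_j'$.* If $E_{k+1}\in J_j'$, then $\Delta_{j+1}/(1-\gamma)\le E_{k+1}/2$, and (10) gives
$$E_{k+1}\le\frac M{2\Delta_j}E_k^2.$$
Let $k_0$ be the first index in $J_j'$. Since $ME_{k_0}/(2\Delta_j)<1/2$, induction gives $E_{k_0+i}\le2^{1-2^i}E_{k_0}$ as long as $E_{k_0+i}\in J_j'$. So at most $\lceil\log_2\log_2(2/\epsilon)\rceil$ indices in this interval have $E_k>\epsilon E_0$.

Summing over $j$ bounds the number of indices $k\ge0$ with $E_k>\epsilon E_0$ by the expression in (b). Monotonicity of $E_k$ completes the proof. ∎

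### B.2 Convergence Rate of Randomized CAPO

*Proof of Theorem 5.* Condition on the past, and fix a state $s$. Suppose the selected pair is $(s,a)$, with probability $p=\pi_m(a|s)\le1/2$ and weight $w$.

- If $A_m(s,a)>0$, then $w\ge1$, and the gain in Lemma 1 is
$$g_m(s)=\frac{w-p}{1+w-p}A_m(s,a)\ge\tfrac13A_m(s,a).$$
- If $A_m(s,a)<0$, then $w\le p^2$, and
$$g_m(s)=\frac{p-w}{1-p+w}|A_m(s,a)|\ge\frac{p(1-p)}{1-p+p^2}|A_m(s,a)|\ge\tfrac23\,p\,|A_m(s,a)|.$$

Let $a^*$ be a fixed optimal action at $s$. We claim that
$$\mathbb E[V_{m+1}(s)\mid\text{past}]\ge V_m(s)+\frac d3A_m(s,a^*).\tag{11}$$
By Lemma 1 no selection decreases $V(s)$, so we may assume that $A_m(s,a^*)>0$.

If $\pi_m(a^*|s)\le1/2$, the event that $(s,a^*)$ is selected already gives (11). Otherwise every action with negative advantage has probability below $1/2$. These actions contribute an expected gain of at least
$$\frac{2d}3\sum_{a:A_m(s,a)<0}\pi_m(a|s)|A_m(s,a)|\ge\frac{2d}3\pi_m(a^*|s)A_m(s,a^*)\ge\frac d3A_m(s,a^*).$$
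This proves (11).

Let $e_m(s)=\mathbb E[V^*(s)-V_m(s)]$. Optimality of $a^*$ gives
$$\mathbb E A_m(s,a^*)=e_m(s)-\gamma\sum_{s'}\mathcal P(s'|s,a^*)e_m(s').$$
Taking expectations in (11),
$$e_{m+1}(s)\le\Big(1-\frac d3\Big)e_m(s)+\frac{\gamma d}3\|e_m\|_\infty\le\Big(1-\frac{d(1-\gamma)}3\Big)\|e_m\|_\infty.$$
Iterating this inequality proves the theorem. ∎
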